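# Online Covering with a Sample: Size-Independent Bounds and Sharper Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** How well can one cover online after seeing a random $p$-fraction of the input? Hebbar, Kumar, Levin, Naor and Panigrahi (2026) obtained the competitive ratio $O(\log\frac1p\cdot\log m+\log n)$ for set cover, covering integer programs and non-metric facility location. We turn any offline $\alpha$-approximation for these problems into an $O(\alpha+\log d\cdot\log\frac1p)$-competitive algorithm, where $d\le m$ bounds the number of sets containing an element. The term $\log n$ is therefore a purely computational cost. With unlimited computation, a constant-rate sample is exponentially more useful than random arrival order.

We also improve the dependence on the number $k$ of corrupted samples. For set cover and non-metric facility location we obtain $O\big(\alpha+\log d\cdot\log\frac{1+k/\log d}{p}\big)$, in place of $O(\log\frac kp\cdot\log m+\log n)$. For unit-cost set cover, the ratio $O(\log n+\log d\cdot\log\frac1p)$ survives $\mathrm{OPT}\cdot\log d$ corruptions.

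## 1 Introduction

Online set cover with $n$ elements and $m$ sets is hard for two reasons. The offline problem is NP-hard to approximate within $(1-\varepsilon)\ln n$ [DS14], and the algorithm must buy sets before it has seen the input. Recent lower bounds show that the second reason alone accounts for nearly all of the classical $O(\log m\log n)$ competitive ratio [AAA+09, Lev26]. Even with random arrival order and unlimited computation, the best ratio as a function of $m$ alone is $\Omega(m^{1/3})$ [DN26].

We study the *online algorithms with a sample* (OAS) model of Kaplan, Naori and Raz [KNR20, KNR22]. The arrival order remains adversarial, but a uniformly random $p$-fraction of the input is shown in advance. Argue et al. [AFGS22] applied the model to minimization problems, and Gupta, Kehne and Levin [GKL24] obtained the ratio $O(\frac1p\log mn)$ for set cover. Hebbar et al. [HKL+26] improved this to $O(\log\frac1p\cdot\log m+\log n)$, also for covering integer programs (CIPs) and non-metric facility location. They further introduced the *$(p,k)$-robust* model, in which an adversary rewrites $k$ samples, and proved the bound $O(\log\frac kp\cdot\log m+\log n)$ there.

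Both covering papers run a random-order online algorithm on the sample, so their guarantees inherit the limitations of random order. Hebbar et al. leave open, in a footnote to their Section 1.2, whether an ordinary approximation algorithm would do. We ask: *does a sample remove the dependence on the input size, apart from what offline approximation already requires?*

### 1.1 Our Results

Let $d$ bound the number of sets containing an element, of nonzero coefficients in a constraint, or of facilities to which a client can connect. One may always take $d=m$. Let $\mathcal A$ be an offline algorithm, possibly randomized, that is an $\alpha$-approximation on subsets of the true input. Apart from calls to $\mathcal A$, our algorithms run in expected polynomial time. They are given $d$, but none of $n$, $p$ and $k$.

**Size-independent bounds.** Our main theorem answers the question affirmatively.

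**Theorem 1.1 (Set Cover, CIP, and Non-Metric Facility Location).** *Each of the three problems has a randomized $O(\alpha+\log d\cdot\log\frac1p)$-competitive algorithm in the OAS model. For set cover the ratio is $\alpha+O(\log d\cdot\log\frac1p)$.*

The standard $O(\log n)$-approximations [Chv79, Hoc82, KY05] and $d=m$ recover Theorem 1.1 of [HKL+26]. Other choices go beyond it.

- With $\alpha=1$ the ratio is $O(\log d\cdot\log\frac1p)$ for every $n$. For constant $p$ this is $O(\log m)$, whereas random order requires $\Omega(m^{1/3})$. A bound containing a random-order competitive ratio as a summand cannot give this.
- If sets have size at most $\Delta$, the greedy algorithm gives $\ln\Delta+O(\log d\cdot\log\frac1p)$ in polynomial time.
- Any better offline algorithm for a structured family carries over, whether or not it is based on a linear program.

**Adversarial robustness.** The reduction survives corruption. For two of the three problems, the first $\log d$ corruptions cost only a constant factor.

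**Theorem 1.2 (Robust Covering).** *In the $(p,k)$-robust OAS model, set cover and non-metric facility location have randomized algorithms with competitive ratio*
$$O\Big(\alpha+\log d\cdot\log\frac{1+k/\log d}{p}\Big).$$
*CIPs have a randomized $O(\alpha+\log d\cdot\log\frac{k+1}p)$-competitive algorithm.*

This improves on [HKL+26] even for polynomial-time algorithms on unrestricted instances. For $m=n$, constant $p$ and $k=\log n$, the ratio drops from $O(\log n\log\log n)$ to $O(\log n)$. With unit costs the gain can be much larger.

**Theorem 1.3 (Unit Costs).** *Unit-cost set cover has a randomized polynomial-time algorithm in the $(p,k)$-robust OAS model with expected cost*
$$O\Big(\log n+\log d\cdot\log\frac{1+k/(\mathrm{OPT}\cdot\log d)}{p}\Big)\cdot \mathrm{OPT}.$$

For $m=n$, constant $p$ and $k=\mathrm{OPT}=\sqrt n$, the ratio is $O(\log n)$, where the earlier bound is $O(\log^2 n)$.

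Finally, the hiding argument of [HKL+26], applied to Levin's instances [Lev26], shows that little more is possible in Theorem 1.2.

**Proposition 1.4.** *Let $L=\log\frac{1+k/\log d}{p}$. Suppose that $k\ge\log d$ or $1/p\ge\log^2d$, and that $L$ lies between a sufficiently large constant and $\sqrt d$. Then every randomized algorithm for set cover, regardless of running time, has competitive ratio $\Omega(\log d\cdot L/\log L)$.*

**Notation.** Logarithms are natural. We assume $p\le1/2$ and $d\ge2$, and put $\lambda=\ln(8d)$. For a vector $y\ge0$, $\mathrm{Poi}(y)$ is a freshly drawn vector of independent Poisson variables with means $y_j$. Real arithmetic and Poisson draws count as single operations.

### 1.2 Techniques and Overview

**Covering in the OAS model.** We keep the outline of [HKL+26]: buy something offline, round an online fractional solution a limited number of times, and serve each remaining request by its cheapest option. Call the total price of these cheapest options, over the requests left unserved by the offline purchase, the *deficit*. The online stage costs $O(\log d\cdot\log\frac1p)\,\mathrm{OPT}$ if the deficit is $O(\frac{\log d}{p})\,\mathrm{OPT}$. We reach this deficit by combining two purchases, neither of which is shown to suffice alone.

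The first is an arbitrary solution for the sample. Such a solution can be described to someone scanning the sample by naming one of $d$ columns at each unserved request. A counting argument then bounds its deficit by $\mathrm{poly}(d)/p$ times its cost. This is independent of $n$ and $m$, but on its own it would lead to a $\log^2 d$ term.

The second is the rounding of a fractional vector learned from the sample. The vector costs only $O(\mathrm{OPT})$, and it covers a constant fraction of every request outside a set of deficit $O(\frac{\log d}{p})\,\mathrm{OPT}$. We can afford to round it $O(\log d)$ times. This would not suffice for $n$ requests, but it cancels the $\mathrm{poly}(d)$ factor left by the first purchase.

**Covering in the robust OAS model.** As in [HKL+26], we use a clean prefix of the randomly ordered sample and match offline spending to online spending. A prefix retains only a $1/k$ fraction of the sample, which causes the factor $\log k$. To use the rest, we minimize an entropy-regularized exponential loss over it. Each corruption changes the objective by the price of one request. A PAC-Bayes inequality holds for all candidate solutions at once, so it is unaffected by the adversary's knowledge of the sample. Together these facts make $k$ enter the deficit additively.

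### 1.3 Related Work

**Online algorithms with a sample.** The closest works are [GKL24, HKL+26]. Faw, Singla and Wang [FSW26] convert random-order algorithms into sample-based ones for allocation problems. Livni and Singla [LS26] show that a sample replaces Littlestone dimension by VC dimension in online classification.

**Online covering.** Our fractional update is a version of Winnow [Lit88], in the form used for covering by Buchbinder and Naor [BN09] and Gupta and Nagarajan [GN14]; see also [BD08]. Normalizing multiplicative weights to a budget is central to LearnOrCover [GKL21].

**Generalization.** Lemma 2.4 is an Occam's razor argument [BEHW87]. Grandoni et al. [GGL+13] used a union bound over covers for stochastic set cover. Lemma 2.5 is an online-to-batch conversion [CCG04], using the exchangeability argument of [GKL24]. Lemma 2.9 uses the PAC-Bayes method [McA99] with Catoni's idea of a localized prior [Cat07].

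## 2 Online Covering

There are $m$ *columns* (sets, variables or facilities) with known costs $c_j\ge0$, and a set $X$ of $n$ *requests*. A solution buys a vector $z\in\mathbb Z_{\ge0}^m$ at price $c(z)=\sum_jc_jz_j$.

- In set cover, a request is an element that must lie in a bought set.
- In a CIP, it is a constraint $\langle a,z\rangle\ge1$ with $a\in[0,1]^m$. As in [HKL+26], variables have no upper bounds.
- In facility location, it is a client $v$ that must be connected to a bought facility $j$ at the further price $\delta(j,v)\in[0,\infty]$.

Every request can use at least one and at most $d$ columns. Let $\mathrm{OPT}>0$ be the optimal cost for $X$, and let $u$ be the vector bought by a fixed optimal solution. For set cover and facility location we take $u\in\{0,1\}^m$.

The sample $S$ is a uniformly random subset of $X$ of size $s=pn\ge1$. In the robust model the adversary sees $S$, replaces at most $k$ entries by arbitrary requests, and hands over the result $S'$. It then presents distinct members of $X$ online, for example all of $X$ or only $X\setminus S$. This sequence may depend on $S$ but not on the algorithm's coins. Costs are compared with $\mathrm{OPT}$.

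To treat the three problems together, give each request $v$ a *height* $h_v$ and, for every *level* $t\in[0,h_v)$, a row $a^{v,t}\in[0,1]^m$ with at most $d$ nonzero entries.

| Problem | $h_v$ | $a^{v,t}$ |
|---|---|---|
| Set cover | cost of the cheapest set containing $v$ | incidence vector of $v$ |
| CIP | $\min_{j:a_j>0}c_j/a_j$ | $a$ |
| Facility location | $\frac12\min_j\,(c_j+\delta(j,v))$ | indicator of $\{j:\delta(j,v)\le t\}$ |

The *deficit* of a vector $x\ge0$ is
$$b_v(x)=\int_0^{h_v}\mathbf 1[\langle a^{v,t},x\rangle<1]\,\mathrm dt,\qquad b_Y(x)=\sum_{v\in Y}b_v(x).$$
It is nonincreasing in $x$. A row changes at most $d$ times as $t$ grows, so such integrals are short sums.

**Observation 2.1.**

1. *$h_v\,a^{v,t}_j\le c_j$ for all $v,t,j$, and $h_v\le\mathrm{OPT}$ for $v\in X$.*
2. *An algorithm owning an integral vector $z$ can serve $v$ at extra cost at most $2b_v(z)$.*
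3. *A solution for $Y$ that buys $z$ costs at least $c(z)+b_Y(z)$. In particular, $c(u)+b_X(u)\le\mathrm{OPT}$.*

*Proof.* Set cover is a special CIP. For a CIP, $h_va_j\le c_j$ by definition, and hence $h_v\le h_v\langle a,u\rangle\le c(u)$. The deficit is $0$ if the constraint holds and $h_v$ otherwise. In the latter case, $\lceil1/a_j\rceil$ copies of the minimizing column cost at most $2h_v$.

For facility location, $2h_v$ is the cost of serving $v$ alone. If $\delta(j,v)\le t<h_v$, then $c_j\ge2h_v-t>h_v$. If the nearest facility in $z$ has connection cost $\delta$, then $b_v(z)=\min(h_v,\delta)$, and $v$ can be served for $\min(2h_v,\delta)$. ∎

By item 1, columns of cost zero occur in no row, and we omit them from all fractional vectors. For $a\in[0,1]^m$, Markov's inequality gives
$$\Pr[\langle a,\mathrm{Poi}(y)\rangle<1]\le e\cdot\mathbb E\,e^{-\langle a,\mathrm{Poi}(y)\rangle}=e^{1-\sum_jy_j(1-e^{-a_j})}\le e^{1-\langle a,y\rangle/2}.\tag{1}$$

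**The fractional algorithm $\mathsf{FR}$.** Start with $x=0$ and a counter $M=0$. On request $v$, let $I=\{t\in[0,h_v):\langle a^{v,t},x\rangle<1/8\}$, a set of measure $|I|=b_v(8x)$. Add $|I|$ to $M$, and set
$$x_j\leftarrow x_j+\frac1{c_j}\int_I\Big(a_j^{v,t}x_j+\frac{\mathbf 1[a^{v,t}_j>0]}{8d}\Big)\mathrm dt\qquad\text{for every }j.$$
This raises $c(x)$ by at most $|I|/4$. The *capped* variant then scales $x$ down to cost $M/\lambda$ if its cost exceeds that value.

**Lemma 2.2.** *On any sequence of distinct members of $X$, both variants keep $M\le F:=5\lambda\,\mathrm{OPT}$. Hence the capped variant keeps $c(x)\le5\,\mathrm{OPT}$.*

*Proof.* Let
$$\Psi(x)=\sum_{j:u_j>0}c_ju_j\ln\Big(1+\frac{8dx_j}{u_j}\Big)-c(x).$$
Since $\ln(1+8dw)\le\lambda+w$ for $w\ge0$, we have $-c(x)\le\Psi(x)\le\lambda c(u)$.

For $u_j>0$, an update multiplies $x_j+u_j/(8d)$ by at least $1+\gamma_j$, where
$$\gamma_j=\frac1{c_j}\int_I\min(a_j^{v,t},1/u_j)\,\mathrm dt.$$
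Observation 2.1 gives $\gamma_j\le1$, so $\ln(1+\gamma_j)\ge\gamma_j\ln2$. The sum in $\Psi$ therefore grows by at least
$$\ln2\int_I\sum_j\min(a_j^{v,t}u_j,1)\,\mathrm dt\ \ge\ \ln2\,\big(|I|-b_v(u)\big).$$
Thus $\Psi$ grows by at least $0.44|I|-b_v(u)$. Without the cap, summing gives $0.44M\le\lambda c(u)+b_X(u)\le\lambda\,\mathrm{OPT}$.

With the cap, consider the last step (possibly step zero) after which $M\le\lambda\,\mathrm{OPT}$. At that point $\Psi\ge-c(x)\ge-\mathrm{OPT}$. Every later scaling divides $x$ by some $\rho>1$ and ends at a cost $C\ge c(u)$. It lowers the sum in $\Psi$ by at most $c(u)\ln\rho$ and lowers $c(x)$ by $C(\rho-1)$, so it does not lower $\Psi$. Hence
$$0.44\,(M-\lambda\,\mathrm{OPT})\le(\lambda+1)\,\mathrm{OPT},$$
and the claim follows from $\lambda\ge\ln16$. ∎

**The online algorithm $\mathsf{OL}(z^0)$.** This algorithm starts out owning an integral vector $z^0$. Requests of height zero are served for free and otherwise ignored. On the remaining requests $v_1,v_2,\dots$ it runs $\mathsf{FR}$ without the cap. Let $x_i$ and $M_i$ be the state after $v_i$, and note that $M_i>0$ for $i\ge1$. With $y_0=0$, define
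$$W_i=\sum_{l\le i}b_{v_l}(z^0),\qquad\beta_i=16\Big(1+\ln\Big(1+\frac{W_i}{M_i}\Big)\Big),\qquad y_i=\max(y_{i-1},\beta_ix_{i-1}),$$
where the maximum is coordinatewise. At step $i$ the algorithm buys $\mathrm{Poi}(y_i-y_{i-1})$ and then serves $v_i$ as in Observation 2.1.

**Lemma 2.3.** *On any fixed sequence of distinct members of $X$, the expected cost of $\mathsf{OL}(z^0)$, excluding $c(z^0)$, is at most $10F\big(1+\ln(1+b_X(z^0)/F)\big)$.*

*Proof.* Let $M$, $W$ and $y$ be the final values, which are deterministic, and put $\Lambda=\ln(1+W/M)$. The increment $x_l-x_{l-1}$ costs at most $(M_l-M_{l-1})/4$, and every later multiplier $\beta_i$ is at most $16(1+\ln(1+W/M_l))$. So the Poisson purchases have expected cost
$$c(y)\le4\int_0^M\Big(1+\ln\Big(1+\frac W\mu\Big)\Big)\mathrm d\mu\le4M(2+\Lambda),$$
where we used $1+W/\mu\le(1+W/M)\,M/\mu$.

After step $i$ these purchases add up to a vector distributed as $\mathrm{Poi}(y_i)$. The levels of $v_i$ with $\langle a^{v_i,t},x_{i-1}\rangle<1/8$ have measure $M_i-M_{i-1}$. Any other level contributes to the deficit only if it contributes to $b_{v_i}(z^0)$. By (1), it then does so with probability at most
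$$e^{1-\beta_i/16}=\frac{M_i}{M_i+W_i}\le \frac{M}{M+W_i}.$$
The expected cost of serving the requests is therefore at most
$$2M+2\sum_i(W_i-W_{i-1})\frac M{M+W_i}\le2M(1+\Lambda).$$
The total is at most $10M(1+\ln(1+W/M))$. This expression increases in both $M$ and $W$, and we have $M\le F$ and $W\le b_X(z^0)$. ∎

### 2.1 $p$-Sample Model

For a sequence $P$ of $\ell$ requests, let $\bar x(P)=\frac1\ell\sum_{i=0}^{\ell-1}x_i$, where $x_i$ is the state of capped $\mathsf{FR}$ after the first $i$ requests of $P$.

We may assume $\alpha\le2d$, by running the following algorithm alongside $\mathcal A$ and keeping the cheaper solution. Solve the natural LP relaxation and buy $\lfloor2dx_j\rfloor$ copies of each column. Every constraint has a column with $a_jx_j\ge1/d$, which now satisfies it. Every client has a facility to which it is assigned to extent at least $1/d$, and we connect it there.

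The algorithm has three phases.

1. Run $\mathcal A$ on $S$, and let $z$ be the vector its solution buys. Buy $4z$.
2. Order $S$ uniformly at random and buy $z'=\mathrm{Poi}(64\lambda\,\bar x(S))$.
3. Run $\mathsf{OL}(4z+z')$ on the online input.

#### 2.1.1 Analysis

In the next three lemmas, $P=(v_1,\dots,v_\ell)$ is a uniformly random sequence of $\ell\ge1$ distinct members of $X$. The first says that every cheap solution for $P$ generalizes, however it was found.

**Lemma 2.4.** *For any random vector $z\ge0$, which may depend arbitrarily on $P$,*
$$\mathbb E\,b_{X\setminus P}(4z)\le\frac{8d\lambda n}{\ell}\,\mathbb E[c(z)+b_P(z)].$$

*Proof.* Fix a level $t>0$. Each string $\sigma\in\{0,1,\dots,d\}^\ell$ defines a decoder that starts with $y=0$ and reads $P$ in order. Call a request $v$ *open* if $h_v>t$ and $\langle a^{v,t},y\rangle<1/4$. On reading an open request with row $a=a^{v,t}$, the decoder consumes the next symbol of $\sigma$. If the symbol is $r\ge1$ and $a$ has an $r$th nonzero coordinate $j$, it sets
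$$y_j\leftarrow2y_j+\frac1{2da_j}.$$
Otherwise it leaves $y$ unchanged.

Let $H(\sigma)$ be the number of symbols consumed. Let $\pi_i(\sigma)$ be the probability that $v_i$ is open when read, given $v_1,\dots,v_{i-1}$. The conditional expectation of $2^{-\mathbf 1[v_i\text{ open}]}$ is $1-\pi_i/2\le e^{-\pi_i/2}$. Consequently
$$Z_t=(d+1)^{-\ell}\sum_\sigma2^{-H(\sigma)}\exp\Big(\frac12\sum_i\pi_i(\sigma)\Big)$$
satisfies $\mathbb EZ_t\le1$, and so $\mathbb E\ln Z_t\le0$.

Now fix an outcome of $(P,z)$. We choose symbols that keep $y\le z$. For an open request with $\langle a,z\rangle<1$, choose $0$. Otherwise choose a coordinate with $a_jz_j\ge2a_jy_j+1/(2d)$. One exists, since otherwise summing over the support would give $\langle a,z\rangle<2\langle a,y\rangle+1/2<1$.

Let $H_t$ be the number of symbols chosen. Each update has $c_j/a_j\ge h_v>t$. So if column $j$ is updated at least $N$ times, then $c_jz_j\ge(2^N-1)t/(2d)$. Counting the zeros separately,
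$$\int_0^\infty H_t\,\mathrm dt\le b_P(z)+\sum_j\sum_{N\ge1}\frac{2dc_jz_j}{2^N-1}\le b_P(z)+4d\,c(z).\tag{2}$$

Let $U_t$ be the number of $v\in X\setminus P$ with $h_v>t$ and $\langle a^{v,t},z\rangle<1/4$. Since $y\le z$, these requests are open and unread throughout the run, so every $\pi_i$ is at least $U_t/n$. A fraction $(d+1)^{-H_t}$ of all strings begins with the chosen symbols and produces this run. Therefore
$$\ln Z_t\ge\frac{\ell U_t}{2n}-H_t\ln(2d+2).$$
Taking expectations gives $\mathbb EU_t\le(2\lambda n/\ell)\,\mathbb EH_t$. Integrate over $t$, using (2) and $\int_0^\infty U_t\,\mathrm dt=b_{X\setminus P}(4z)$. ∎

**Lemma 2.5.** *We have $c(\bar x(P))\le5\,\mathrm{OPT}$ and $\mathbb E\,b_{X\setminus P}(16\,\bar x(P))\le\frac{10\lambda n}{\ell}\,\mathrm{OPT}$.*

*Proof.* The cost bound follows from Lemma 2.2. If $\langle a,\bar x(P)\rangle<1/16$, then at least half of the averaged states have $\langle a,x_i\rangle<1/8$. Hence
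$$b_v(16\bar x(P))\le\frac2\ell\sum_{i=1}^\ell b_v(8x_{i-1}).$$
Given $v_1,\dots,v_{i-1}$, the state $x_{i-1}$ is fixed, and $v_i$ is uniform on a set of at most $n$ requests that contains $X\setminus P$. So $\mathbb E\,b_{X\setminus P}(8x_{i-1})\le n\,\mathbb E\,b_{v_i}(8x_{i-1})$. Finally, $\sum_ib_{v_i}(8x_{i-1})=M\le5\lambda\,\mathrm{OPT}$. ∎

**Lemma 2.6.** *For any random vectors $z\ge0$ and $y\ge64\lambda\,\bar x(P)$,*
$$\mathbb E\,b_{X\setminus P}(4z+\mathrm{Poi}(y))\le\frac{\lambda n}\ell\Big(10\,\mathrm{OPT}+\frac{\mathbb E[c(z)+b_P(z)]}{2d}\Big).$$

*Proof.* Condition on $(P,z,y)$. By (1), a row with $\langle a,\bar x(P)\rangle\ge1/16$ has $\langle a,\mathrm{Poi}(y)\rangle<1$ with probability at most $e^{1-2\lambda}\le1/(16d^2)$. The conditional expectation of $b_v(4z+\mathrm{Poi}(y))$ is thus at most
$$b_v(16\bar x(P))+\frac{b_v(4z)}{16d^2}.$$
Sum over $X\setminus P$ and apply Lemmas 2.4 and 2.5. ∎

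*Proof of Theorem 1.1.* The first two phases have expected cost at most $4\alpha\,\mathrm{OPT}$ and $320\lambda\,\mathrm{OPT}$. Observation 2.1 gives $\mathbb E[c(z)+b_S(z)]\le\alpha\,\mathrm{OPT}\le2d\,\mathrm{OPT}$. By Lemma 2.6,
$$\mathbb E\,b_X(4z+z')\le\frac{11\lambda}{p}\,\mathrm{OPT}+\mathbb E\,b_S(z)\le\frac{3F}p+\mathbb E\,b_S(z).$$
By Lemma 2.3 and Jensen's inequality, the third phase has expected cost at most
$$10F\big(1+\ln(1+3/p)\big)+10\,\mathbb E\,b_S(z).$$
The total is $O(\alpha+\log d\cdot\log\frac1p)\,\mathrm{OPT}$.

For set cover, $b_S(z)=0$. Moreover, one copy of each set is enough, so the first phase costs at most $\alpha\,\mathrm{OPT}$ in expectation. ∎

### 2.2 $(p,k)$-Adversarially Robust Model

A corrupted sample can be arbitrarily expensive to serve, so the offline routine now receives a budget $B$. It also has a parameter $K$, equal to $16d$ for Theorem 1.2 and to $16s$ for Theorem 1.3. Define the convex regularizer
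$$R(x)=\sum_jc_j\Big(\big(x_j+\tfrac1d\big)\ln(1+dx_j)-x_j\Big),\qquad\text{so that}\quad\nabla_jR(x)=c_j\ln(1+dx_j).$$

**Algorithm $\mathsf{OFF}(B)$.** Order $S'$ uniformly at random and run $\mathcal A$ on every prefix $S'_{\le\ell}$. Call $\ell$ *affordable* if $\mathcal A$ returns a feasible solution of cost at most $B$, and in that case let $z^{(\ell)}$ be the vector it buys. Otherwise let $z^{(\ell)}=0$. The length $0$ is affordable, with $z^{(0)}=0$. The output $z_B$ is the sum of the following vectors.

1. The vector $4z$, where $z=z^{(\ell)}$ for the largest affordable $\ell$.
2. The vector $\mathrm{Poi}(y)$, where $y$ is obtained as follows. For each integer $r\ge0$ with $\ell_r=\lfloor s/2^{2^r}\rfloor\ge1$, scale $\bar x(S'_{\le\ell_r})$ to cost $2^{-r}B$, leaving a zero vector unchanged. Add these vectors up.
3. For set cover and facility location only, the vector $z^{(\ell)}+\mathrm{Poi}(\hat x)$ with $\ell=\lfloor s/K\rfloor$. To define $\hat x$, let $T'$ consist of the entries of $S'$ after position $\ell$ whose height is at most $B/\lambda$, and put
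$$g_v(x)=\int_0^{h_v}\mathbf 1[\langle a^{v,t},z^{(\ell)}\rangle=0]\;e^{-\langle a^{v,t},x\rangle}\,\mathrm dt,\qquad g_Y=\sum_{v\in Y}g_v.\tag{3}$$
Then $\hat x$ minimizes the convex function $R+g_{T'}$ over $\mathcal D=\{x\ge0:c(x)\le B\}$, up to additive error $B$.

For every $S'$, the expected cost of $z_B$ is at most $8B$.

The online algorithm runs in phases. It waits for the first request of positive height, and sets $B$ to the largest integer power of two not exceeding that height. In each phase it calls $\mathsf{OFF}(B)$ with fresh coins, buys $z_B$, and starts a new copy of $\mathsf{OL}(z_B)$. If a step would bring that copy's spending above $B$, the step is not carried out and the phase is *abandoned*. The next phase starts at the same request with budget $2B$.

#### 2.2.1 Analysis

We may assume $1\le k\le s$. Let $\omega$ denote the sample, its corruption and the arrival sequence. We use the following property of $\mathsf{OFF}$, for numbers $B^*\ge\mathrm{OPT}$ and $\Gamma\ge2$.

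Say that $\mathsf{OFF}$ is *$(B^*,\Gamma)$-good* if for every $B\ge B^*$ there is an event $G_B$, determined by $\omega$ and the coins of $\mathsf{OFF}(B)$, such that
$$\Pr[G_B\mid\omega]\ge7/8\ \text{ for every }\omega,\qquad\mathbb E[\mathbf 1_{G_B}\,b_X(z_B)]\le\Gamma B.$$

**Lemma 2.7.** *If $\mathsf{OFF}$ is $(B^*,\Gamma)$-good, the algorithm has expected cost $O(B^*+F\log\Gamma)$.*

*Proof.* For $B\ge B^*$, let $D_B=\mathbb E[\mathbf 1_{G_B}b_X(z_B)\mid\omega]$. Condition on $\omega$ and on any history that reaches phase $B$. The phase is abandoned only if $\mathsf{OL}(z_B)$ would pay more than $B$ on the remaining sequence. By Lemma 2.3 and the inequalities of Markov and Jensen, this has probability at most
$$\frac18+\frac{10F}B\Big(1+\ln\Big(1+\frac{D_B}F\Big)\Big).$$
Call $B$ *bad* for $\omega$ if this exceeds $1/4$, that is, if $1+D_B/F>e^{B/(80F)-1}$.

Let $B_1=\max(B^*,160F\ln\Gamma)$. For $B\ge B_1$, Markov's inequality over $\omega$ gives
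$$\Pr[B\text{ is bad}]\le e\,(1+\Gamma B/F)\,e^{-B/(80F)}\le e\,(1+B/F)\,e^{-B/(160F)}.$$
Let $\hat B$ be the maximum of $B_1$ and all bad powers of two. Summing over powers of two,
$$\mathbb E\hat B\le B_1+\sum_{B\ge B_1}B\Pr[B\text{ is bad}]=B_1+O(F).$$

Now fix $\omega$. The first budget is at most $\mathrm{OPT}\le\hat B$. A phase that is reached costs at most $9B$ in expectation, and a phase with $B>\hat B$ is abandoned with probability at most $1/4$. Since budgets double, the expected total is $O(\hat B)$. ∎

The entries of $S'$ correspond to those of $S$, so the random order of $S'$ induces an order of $S$. In this order $S$ is a uniformly random sequence of distinct members of $X$. We apply Section 2.1 to its prefixes, and never condition on a prefix being clean.

**Lemma 2.8.** *For all three problems, $\mathsf{OFF}$ is $(B^*,\Gamma)$-good with $B^*=O(\alpha+\lambda\log 2k)\,\mathrm{OPT}$ and $\Gamma=O(k^2/p)$.*

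*Proof.* Let $r$ be least with $Q:=2^{2^r}\ge16k$, so that $Q\le(16k)^2$. Put $\ell=\lfloor s/Q\rfloor$ and $B^*=(16\alpha+320\lambda2^r)\,\mathrm{OPT}$. If $\ell=0$, then $b_X(z_B)\le n\,\mathrm{OPT}\le QB/p$ always. So assume $\ell\ge1$, which gives $n/\ell\le2Q/p$.

Let $P$ be the first $\ell$ entries of $S$. Let $G_B$ be the event that none of them is corrupted and that $\ell$ is affordable. Given $\omega$, the first condition fails with probability at most $k\ell/s\le1/16$. When it holds, $\mathcal A$ runs on a subset of $X$, so the second fails with probability at most $\alpha\,\mathrm{OPT}/B\le1/16$.

On $G_B$ the longest affordable prefix contains $P$, so $c(z)+b_P(z)\le B$. By Lemma 2.5 we also have
$$y\ge\frac{2^{-r}B}{5\,\mathrm{OPT}}\,\bar x(P)\ge64\lambda\,\bar x(P).$$
Apply Lemma 2.6 to the pair that equals $(z,y)$ on $G_B$ and $(u,64\lambda\bar x(P))$ elsewhere. This yields
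$$\mathbb E[\mathbf 1_{G_B}b_X(z_B)]\le B+\frac{2Q}p\Big(10\lambda\,\mathrm{OPT}+\frac{\lambda B}{2d}\Big)\le\frac{3Q}pB.\qquad∎$$

The sharper bounds rest on the next lemma, which we prove in Section 2.2.2.

**Lemma 2.9 (Localization).** *Suppose $K\ge16k$. For set cover and facility location, $\mathsf{OFF}$ is $(B^*,\Gamma)$-good with*
$$B^*=\big(16\alpha+2\ln(d\lambda K)\big)\mathrm{OPT},\qquad\Gamma=O\Big(\frac{1+k/\lambda}p\Big).$$
*For unit-cost set cover one can take $\Gamma=O\big(\frac{1+k/(\lambda\,\mathrm{OPT})}p\big)$.*

*Proof of Theorems 1.2 and 1.3.* Lemmas 2.7 and 2.8 give the ratio $O(\alpha+\log d\cdot\log\frac kp)$ for all three problems. This settles CIPs.

It also settles the other two problems when $k>d$. In that case $\lambda\le2\sqrt d\le2\sqrt k$, and so $\log\frac kp=O\big(\log\frac{1+k/\lambda}p\big)$. When $k\le d$, we have $K=16d\ge16k$, and Lemmas 2.7 and 2.9 give the claimed ratio.

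For Theorem 1.3, take $K=16s$ and let $\mathcal A$ be the greedy algorithm. Then $B^*=O(\log n+\log d)\,\mathrm{OPT}$ in Lemma 2.9, and Lemma 2.7 finishes the proof. ∎

#### 2.2.2 Localization Lemma

We use two standard facts. The first is the Donsker–Varadhan inequality: for distributions $\rho,\pi$ and a bounded function $f$,
$$\mathbb E_\rho f\le\mathrm{KL}(\rho\,\|\,\pi)+\ln\mathbb E_\pi e^f.$$
The second is Hoeffding's comparison theorem [Hoe63, Theorem 4]: a continuous convex function of a sum sampled without replacement has expectation at most that under sampling with replacement. In particular, if $T$ is a uniformly random subset of $Y$ of size $q|Y|$ and $U\subseteq Y$ is fixed, then
$$\mathbb E\,e^{-|U\cap T|}\le\big(1-(1-e^{-1})|U|/|Y|\big)^{q|Y|}\le e^{-q|U|/2}.\tag{4}$$

*Proof of Lemma 2.9.* Fix $B\ge B^*$ and put $\theta=B/\mathrm{OPT}$. Then $\theta\ge\lambda>2$ and $e^{-\theta/2}\le1/(d\lambda K)$.

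Let $\ell=\lfloor s/K\rfloor$, and define $P$ and $G_B$ for this $\ell$ as in Lemma 2.8. As there, $\Pr[G_B\mid\omega]\ge7/8$. Let $Y=X\setminus P$, $T=S\setminus P$ and $q=|T|/|Y|\ge p/2$.

Imagine running $\mathcal A$ on $P$ with the coins that it used on $S'_{\le\ell}$. Let $\tilde z$ be the vector it buys if its solution costs at most $B$, and let $\tilde z=u$ otherwise. For $\ell=0$ take $\tilde z=0$. On $G_B$ we have $\tilde z=z^{(\ell)}$. Throughout this proof, $g_v$ is defined by (3) with $\tilde z$ in place of $z^{(\ell)}$.

The rows are 0/1 vectors, so $g_v(x)$ is the expectation of $b_v(\tilde z+\mathrm{Poi}(x))$ over the Poisson draw, and $g_v(0)=b_v(\tilde z)=b_v(4\tilde z)$. Also $c(\tilde z)+b_P(\tilde z)\le B$ always. Using Lemma 2.4 if $\ell\ge1$, and $n\le K/p$ if $\ell=0$, we get
$$\mathbb E\,g_Y(0)\le16d\lambda KB/p.\tag{5}$$

Condition on $P$ and on these coins of $\mathcal A$. This fixes $Y$ and the functions $g_v$, while $T$ is a uniformly random subset of $Y$ of size $q|Y|$. Let $x^\circ$ minimize $R+\frac q{12}g_Y$ over $\mathcal D$. It does not depend on $T$, and it satisfies
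$$\Big\langle\nabla R(x^\circ)+\frac q{12}\nabla g_Y(x^\circ),\ x-x^\circ\Big\rangle\ge0\qquad\text{for all }x\in\mathcal D.\tag{6}$$

*Step 1: $x^\circ$ has small loss.* We apply (6) with $x=\theta u\in\mathcal D$. Since $\nabla R\ge0$ and $u\in\{0,1\}^m$,
$$\langle\nabla R(x^\circ),\theta u-x^\circ\rangle\le\theta\sum_jc_ju_j(\ln d+x_j^\circ)\le\theta(\lambda\,\mathrm{OPT}+B)\le2\theta B.$$
A row $a$ counted in $g_Y$, with $w=\langle a,x^\circ\rangle$, contributes $e^{-w}(w-\theta\langle a,u\rangle)$ to the integrand of $\langle\nabla g_Y(x^\circ),\theta u-x^\circ\rangle$. We have
$$we^{-w}\le\tfrac\theta2e^{-w}+e^{-\theta/2},\qquad\langle a,u\rangle e^{-w}\ge e^{-w}-\mathbf 1[\langle a,u\rangle<1],$$
where the first inequality is $w-\theta/2\le e^{w-\theta/2}$. Hence
$$\langle\nabla g_Y(x^\circ),\theta u-x^\circ\rangle\le-\tfrac\theta2\,g_Y(x^\circ)+e^{-\theta/2}g_Y(0)+\theta\,b_X(u).$$
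Substituting both bounds into (6) gives $g_Y(x^\circ)\le50B/q+g_Y(0)/(d\lambda K)$. Removing the conditioning and using (5),
$$\mathbb E\,g_Y(x^\circ)\le116B/p.\tag{7}$$

*Step 2: a bound for all $x$ at once.* Return to the conditioning, and fix a level $t\in(0,\mathrm{OPT})$. By Observation 2.1, rows at level $t$ involve only the columns in $J_t=\{j:c_j>t\}$. For a nonnegative integral vector $\zeta$ supported on $J_t$, let
$$U(\zeta)=\{v\in Y:h_v>t,\ \langle a^{v,t},\tilde z+\zeta\rangle=0\},\qquad f(\zeta)=\frac q2|U(\zeta)|-|U(\zeta)\cap T|.$$
Let $\rho_x$ be the law of independent Poisson variables with means $x_j+1/d$ for $j\in J_t$. By (4), the quantity $Z_t=\mathbb E_{\rho_{x^\circ}}e^f$ has expectation at most $1$ over $T$. For every $T$ and every $x\ge0$, the Donsker–Varadhan inequality and $\ln Z_t\le Z_t$ give
$$\mathbb E_{\rho_x}f\le\sum_{j\in J_t}\kappa_j(x)+Z_t,\qquad\kappa_j(x)=\big(x_j+\tfrac1d\big)\ln\frac{1+dx_j}{1+dx_j^\circ}-x_j+x^\circ_j.$$
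Here $\kappa_j(x)\ge0$ is the divergence between the two Poisson laws of coordinate $j$.

A row $a$ has at most $d$ ones. So under $\rho_x$, the probability that $\langle a,\zeta\rangle=0$ lies between $e^{-1-\langle a,x\rangle}$ and $e^{-\langle a,x\rangle}$. Integrate over $t$, noting that $j\in J_t$ only for $t<c_j$ and that $2e<6$:
$$\frac q6\,g_Y(x)\le g_T(x)+\sum_jc_j\kappa_j(x)+\Xi,\qquad\Xi=\int_0^{\mathrm{OPT}}Z_t\,\mathrm dt.$$
The variable $\Xi$ is nonnegative, does not depend on $x$, and has $\mathbb E\,\Xi\le\mathrm{OPT}$.

For $x\in\mathcal D$, direct calculation, followed by (6) and the convexity of $g_Y$, gives
$$\sum_jc_j\kappa_j(x)=R(x)-R(x^\circ)-\langle\nabla R(x^\circ),x-x^\circ\rangle\le R(x)-R(x^\circ)+\frac q{12}\big(g_Y(x)-g_Y(x^\circ)\big).$$
Combining the last two displays,
$$\frac q{12}\,g_Y(x)\le R(x)+g_T(x)-R(x^\circ)+\Xi\qquad\text{for all }x\in\mathcal D.\tag{8}$$

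*Step 3: corruptions.* Members of $X$ have height at most $\mathrm{OPT}\le B/\lambda$, so the height test discards no clean entry. Thus $T'$ arises from $T$ by at most $k$ deletions and at most $k$ insertions. Each request involved has $0\le g_v\le\bar h$, where $\bar h=B/\lambda$. For unit-cost set cover we may instead take $\bar h=1\le B/(\lambda\,\mathrm{OPT})$.

On $G_B$, the choice of $\hat x$ gives
$$R(\hat x)+g_T(\hat x)\le R(\hat x)+g_{T'}(\hat x)+k\bar h\le R(x^\circ)+g_T(x^\circ)+B+2k\bar h.$$
With (8), this yields
$$\mathbf 1_{G_B}\cdot\frac q{12}\,g_Y(\hat x)\le g_T(x^\circ)+B+2k\bar h+\Xi.$$
The conditional expectation of $g_T(x^\circ)$ is $q\,g_Y(x^\circ)$. By (7), therefore,
$$\mathbb E[\mathbf 1_{G_B}\,g_Y(\hat x)]=O\big((B+k\bar h)/p\big).$$
Finally, on $G_B$ we have $z_B\ge\tilde z+\mathrm{Poi}(\hat x)$ and $b_P(\tilde z)\le B$. Hence
$$\mathbb E[\mathbf 1_{G_B}b_X(z_B)]\le B+\mathbb E[\mathbf 1_{G_B}\,g_Y(\hat x)]=O\big((B+k\bar h)/p\big).$$
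The two bounds on $\bar h$ give the two values of $\Gamma$. ∎

## 3 Lower Bound

We use the following result of Levin [Lev26, Lemmas 3.1 and 4.1]. For integers $q\ge1$ and $r\ge2$, there is a distribution over unit-cost online set cover instances with at most $(32r)^{2q}$ sets, at most $qr4^r$ elements and optimum at most $2r$, on which every online algorithm has expected cost at least $qr(r+1)/8$.

*Proof of Proposition 1.4.* Take
$$r=\lfloor L/32\rfloor,\qquad q=\Big\lfloor\frac{\log d}{2\log(32r)}\Big\rfloor,\qquad N=qr4^r.$$
Since $L\le\sqrt d$, we have $q\ge1$, and the instances have at most $d$ sets.

If $k\ge\log d$, then $\frac{k+1}{p\log d}\ge e^L/2$. Otherwise $1/p\ge\log^2d$ and $e^L\le2/p$, so $\frac{k+1}{p\log d}\ge p^{-1/2}\ge e^{L/2}/2$. In both cases, for large $L$,
$$N\le8^r\log d\le\frac{k+1}{2p}.$$

Draw an instance and append dummy elements, all contained only in one new set, up to a fixed length $n\ge N$ with $pn$ an integer. All elements arrive online. By Markov's inequality, with probability at least $1/2$ at most $k$ of the first $N$ positions are sampled. In that case the adversary replaces those samples by dummies.

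This event is independent of the drawn instance, and on it the corrupted sample carries no information about that instance. The expected cost is therefore at least $qr(r+1)/16$, while the optimum is at most $2r+1$. Some instance thus has ratio at least $qr/32=\Omega(\log d\cdot L/\log L)$. ∎

## 4 Closing Remarks

With a sample, the competitive ratio of covering is bounded by the sum of an offline approximation term and an online term that depends only on $d$, $p$ and $k$. No random-order algorithm is needed, and the size of the input matters only through the offline problem.

Two gaps remain. First, for CIPs we did not obtain the dependence on $k/\log d$. Step 2 of Lemma 2.9 uses the fact that a row at level $t$ involves only columns of cost above $t$, which fails for small coefficients. Second, Proposition 1.4 leaves a factor $\log L$, and it does not cover the range where both $k<\log d$ and $1/p<\log^2d$.
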